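# Mixing Past Posteriors: Consistency and Contraction Rates for Time Inhomogeneous Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the law of the data changes over time, Bayes' rule can be modified by giving a small weight to every past posterior. This recursion is known to predict well on average. We show that it also concentrates around the current conditional density at individual times, for infinite dimensional parameters and without independence or mixing assumptions.

Suppose that the likelihood is raised to a power less than one and that the ratios of true to model densities are bounded. Then the usual prior mass condition gives contraction at rate $\epsilon$ at time $t$, with the sample size replaced by the total time spent within $\epsilon$ of the current density. Only visits lasting at least a multiple of $\epsilon^{-2}\ln t$ are counted, and the current visit must be one of them. A floor on the likelihood allows unbounded ratios, under a tail condition and at a logarithmic cost.

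With bounded ratios, strong consistency holds along every path that stays in a compact subset of the support of the prior and has Hellinger increments $o(1/\ln t)$. Here the power can be one if Walker's summability condition holds. No estimator achieves the same for increments $O(1/\ln t)$. As an application, under moment and nondegeneracy conditions, a Dirichlet process prior tracks the copula of a normal scale mixture as accurately as one can track a single correlation, up to logarithms. Unknown time invariant marginals add an error that decays as a power of $t$.

**Key Words:** Dirichlet Process, Distribution Drift, Elliptic Copula, Fractional Posterior, Posterior Consistency.

## 1 Introduction

The frequentist theory of nonparametric posteriors rests on a simple principle. A posterior computed from $n$ observations contracts at rate $\epsilon$ if the prior gives mass at least $\exp\{-n\epsilon^2\}$ to a suitable $\epsilon$-neighbourhood of the truth. In addition, the prior must not be too diffuse (Ghosal et al., 2000, Walker, 2004), or the likelihood must be tempered (Walker and Hjort, 2001, Zhang, 2006, Bhattacharya et al., 2019).

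This principle concerns a truth that does not move. Sancetta (2008, Section 2.4) ends his study of elliptic copulae by asking what posterior consistency could mean for time inhomogeneous parameters, and points to the modified posterior of Bousquet and Warmuth (2002). The present paper answers this question. The principle above remains valid at each time, once $n$ is read as the time that the process has spent near its current state over its whole history. Only a stretch of order $\epsilon^{-2}\ln t$ has to be recent, whatever the dimension of the model.

Three lines of work are close to ours. The first is online prediction, where restarting and mixing schemes are analysed through cumulative loss (Herbster and Warmuth, 1998, Bousquet and Warmuth, 2002, Koolen et al., 2012, Sancetta, 2012, Adamskiy et al., 2016). Such bounds control an average over time. They leave open whether the posterior is accurate today, and whether it fails infinitely often.

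The second is estimation under drift. Mazzetto and Upfal (2023a) find the minimax rate for the current density when drift and smoothness are known, and Mazzetto and Upfal (2023b) adapt to unknown drift for classes of given complexity. Their estimators use a recent window of data. For densities bounded above and below, and up to a logarithmic term, we obtain the same rate without knowing the drift or the smoothness. We obtain faster rates when the path returns to earlier states.

The third puts a prior on the whole path and conditions on the whole sample. The general theory then gives rates in a time averaged distance (Ghosal and van der Vaart, 2007). Uniform consistency is available in particular models (e.g. Tang et al., 2023, for locally stationary spectra). We know of no earlier general contraction theorem at individual times for the recursions considered here.

The rest of this section describes the recursion and the motivating example. Section 2 states the results, and Section 3 contains the proofs.

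### 1.1 Background on Mixing Past Posteriors

An ordinary posterior reacts slowly to a change because it has made the new parameter exponentially unlikely. The fixed share rule of Herbster and Warmuth (1998) returns a little mass to the prior before each update. Bayesian change point filters do the same (e.g. Adams and MacKay, 2007). Bousquet and Warmuth (2002) return the mass to all earlier posteriors, so that a regime seen before need not be learned again.

Memory has a second effect, which is the main observation of this paper. A regret bound shows that some past posterior was accurate. If the recursion later abandons its current posterior, it does so on the evidence of a fairly long stretch of data. On that stretch, any replacement must compete with the accurate past posterior, which can be recalled at the same price. This forces the error to halve repeatedly, and turns a statement about one unknown past time into a statement about the present.

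### 1.2 Example of Dynamic Copula Modelling

Let $Y_t$ be a $K$ dimensional time series with continuous conditional marginals, and let $U_t$ be the vector of its conditional probability integral transforms. Given the past, the law of $U_t$ is a copula, whose density we denote by $c_t$. Each coordinate of $U_t$ is independent of the past. Contrary to the argument in Sancetta (2008, Section 1.2), the vector need not be: draw $U_t$ from a Gaussian copula whose correlation is a function of $U_{t-1}$. We therefore allow $c_t$ to depend on past data. We also allow it to drift, jump and recur, without specifying a law of motion.

## 2 Estimation Problem

Let $(X_t)_{t\ge1}$ be adapted to a filtration $(\mathcal F_t)$. Given $\mathcal F_{t-1}$, let $X_t$ have density $p_t$ with respect to a probability measure $\mu$. The densities $p_t$ may be random. Let $\Pi$ be a prior on a jointly measurable family of densities $\{f_\theta:\theta\in\Theta\}$, which need not contain $p_t$. The Hellinger distance is defined by $h^2(p,q)=\int(\sqrt p-\sqrt q)^2d\mu\le2$. We write $\nu(\varphi)=\int\varphi\,d\nu$, and $\lesssim$ for inequality up to a constant that does not depend on time or on the path.

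### 2.1 The Modified Posterior

Put $\lambda_t=\ln(t+2)$ and $f_{\theta,t}=(1-\eta_t)f_\theta+\eta_t$. The floor $\eta_t$ and a sequence $b_t$ are chosen in one of two ways.

**Condition 1** *For some constant $B\ge2$, one of the following holds.*

*(i.) $\eta_t=0$, $b_t=B$, and $p_t\le e^Bf_\theta$ for all $t$ and $\theta$.*

*(ii.) $\eta_t=(t+1)^{-2}$, $b_t=B\lambda_t$, and $\Pr(\max_{u\le t}p_u(X_u)>(t+2)^{B-2})=O(t^{-2})$.*

Fix a power $\alpha\in(0,1]$ and set $\alpha_*=\min(\alpha,1-\alpha)$. Fix $a\ge10^6/\alpha_*$ if $\alpha<1$, and $a\ge10^6$ if $\alpha=1$. Let $A_t=ab_t^2\lambda_t$ and $\gamma_t=e^{-A_t}$. Starting from $\Pi_0=\Pi$, define

$$\Pi_t^-=(1-t\gamma_t)\Pi_{t-1}+\gamma_t\sum_{q=0}^{t-1}\Pi_q,\qquad \Pi_t(d\theta)\propto f_{\theta,t}(X_t)^\alpha\,\Pi_t^-(d\theta).\tag{1}$$

Under Condition 1 the normalizing constants are almost surely positive and finite. The recursion involves no window, drift bound or horizon. We measure its error by

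$$e_t=\Big(\int h^2(f_\theta,p_t)\,\Pi_t(d\theta)\Big)^{1/2}.$$

By convexity, $e_t$ also bounds the error of the posterior mean density.

### 2.2 Contraction of Posterior

**Definition 2** *Fix $t$ and $\epsilon\in(0,1]$. An $\epsilon$-spell is a set of $\lceil b_t\lambda_t/\epsilon^2\rceil$ consecutive times $u\in\{1,\dots,t\}$ at each of which $h(p_u,p_t)\le\epsilon$. Let $N_t(\epsilon)$ be the cardinality of the union of all $\epsilon$-spells. We call $\epsilon$ admissible at time $t$ if $t$ belongs to an $\epsilon$-spell and*

$$\Pi(\theta:h(f_\theta,p_t)\le\epsilon)\ge\exp\{-N_t(\epsilon)\epsilon^2\}.\tag{2}$$

The main result is the following.

**Theorem 3** *Suppose that Condition 1 holds and $\alpha<1$. There is a constant $C$, depending only on $\alpha$ and $a$, such that outside an event of probability $O(t^{-2})$,*

$$\Pi_t(\theta:h(f_\theta,p_t)>Cb_t\epsilon)\le t^{-2}$$

*simultaneously for all $\epsilon$ admissible at time $t$. In particular, almost surely, $e_t\lesssim b_t\epsilon$ for all large $t$ and all such $\epsilon$.*

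For iid data and $t\epsilon^2\ge b_t\lambda_t$, we have $N_t(\epsilon)=t$, and (2) is the familiar prior mass condition. Two other cases are worth recording.

**Corollary 4** *Suppose that Condition 1(i.) holds and $\alpha<1$. Suppose also that, for some $r,C_0>0$,*

$$\Pi(\theta:h(f_\theta,p_t)\le\epsilon)\ge\exp\{-C_0\epsilon^{-r}\}\quad\text{for all }t\text{ and }\epsilon\le1.$$

*Then, almost surely, the following hold for all large $t$.*

*(i.) If $n\le t$ and $h(p_u,p_{u-1})\le\delta$ for $t-n+1<u\le t$, then*

$$e_t\lesssim\delta^{1/(3+r)}+(\delta\lambda_t)^{1/3}+n^{-1/(2+r)}+(\lambda_t/n)^{1/2}.$$

*(ii.) Let $p_u=\Psi(\xi_u)$ for $u\le t$, where $\Psi$ has period one and is 1-Lipschitz for $h$. If $\delta/2\le\xi_u-\xi_{u-1}\le\delta\le1$ and $t\ge4/\delta$, then*

$$e_t\lesssim(\delta\lambda_t)^{1/3}+t^{-1/(3+r)}.$$

#### 2.2.1 Remarks on Condition 1

The condition limits the damage that one observation can do to a good parameter. Part (ii.) puts no restriction on the model. By Markov's inequality, it holds with $B=2+3/\kappa$ if $\int p_t^{1+\kappa}d\mu$ is uniformly bounded for some $\kappa>0$. For copulae, the floor mixes in the independence copula, so $f_{\theta,t}$ is still a copula density.

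#### 2.2.2 Remarks on Corollary 4

Consider a ball of $\beta$-Hölder densities on $[0,1]^K$ with values in $[1/2,2]$. Priors built on finite nets (Ghosal et al., 2000) give $r=K/\beta$, and a mixture of such priors does so for countably many balls at once. The leading term in (i.) is then $\delta^{\beta/(3\beta+K)}$. For $K=1$, this is the order of the minimax $L_2$ rate of Mazzetto and Upfal (2023a). The number $n$ can be taken to be the time since the last jump, and nothing is assumed about the increments before it.

Part (ii.) describes a cycle of unknown shape, traversed at an unknown and irregular speed. The term $\delta^{1/(3+r)}$ of (i.) is replaced by one that keeps decreasing as cycles accumulate. What remains of the drift is the term $(\delta\lambda_t)^{1/3}$, which is already present for a scalar parameter.

### 2.3 Consistency of Posterior

For consistency, tempering can be replaced by the condition of Walker (2004), a version of which underlies the argument in Sancetta (2008).

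**Condition 5** *There is a nonrandom Hellinger compact set $\mathcal K$ of densities such that every Hellinger ball centred in $\mathcal K$ has positive prior mass. Almost surely, $p_t\in\mathcal K$ for all $t$ and $h(p_t,p_{t-1})\ln t\to0$.*

**Condition 6** *For every $\delta>0$, there is a countable measurable partition $(\Theta_j)$ of $\Theta$ into sets of Hellinger diameter at most $\delta$ with $\sum_j\Pi(\Theta_j)^{1/2}<\infty$.*

**Theorem 7** *Suppose that Conditions 1(i.) and 5 hold. If $\alpha=1$, suppose that Condition 6 also holds. Then $e_t\to0$ almost surely.*

The order $1/\ln t$ in Condition 5 and the term $(\delta\lambda_t)^{1/3}$ in Corollary 4 cannot be improved.

**Theorem 8** *Let $(f_\rho)_{\rho\in[0,1]}$ be densities such that $h(f_\rho,f_{\rho'})$ lies between two positive multiples of $|\rho-\rho'|$ and $\int f_0\ln(f_0/f_\rho)d\mu\lesssim\rho^2$. Let $\delta>0$ and $\kappa\in[0,1/2)$. For any estimators $\hat p_t=\hat p_t(X_1,\dots,X_t)$, there is a nonrandom path $p_t=f_{\rho_t}$ with*

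$$h(p_t,p_{t-1})\le\delta t^{-3\kappa}/\lambda_t$$

*such that, for independent observations, $\limsup_t t^\kappa h(\hat p_t,p_t)>0$ almost surely.*

The copula densities $1+(\rho/2)(1-2u_1)(1-2u_2)$ satisfy both these assumptions and Condition 1(i.). The case $\kappa=0$ shows that no estimator can replace $o(1/\ln t)$ by $O(1/\ln t)$ in Theorem 7. For $\kappa>0$ and a uniform prior on $\rho$, a large multiple of $t^{-\kappa}$ is eventually admissible along every such path. Hence Theorem 3 attains the lower bound up to a constant. Bivariate Gaussian copulae with correlation $\rho/2$ also satisfy the assumptions of Theorem 8.

### 2.4 Elliptic Copulae with Given or Estimated Marginals

Let $K\ge2$. For a full rank correlation matrix $\Sigma$ and a law $P$ on $(0,\infty)$, write $\theta=(\Sigma,P)$ and

$$g_\theta(y)=\int\phi_{\Sigma/v}(y)\,P(dv),$$

where $\phi_\Sigma$ is the $N(0,\Sigma)$ density. In this subsection $f_\theta$ is the copula density of $g_\theta$, and $\mu$ is Lebesgue measure on $[0,1]^K$.

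These copulae include the Gaussian and Student families. We do not use the representation in Theorem 1 of Sancetta (2008). Not every elliptic law is a normal scale mixture. Moreover, the copula of $\phi_{\Sigma/v}$ does not depend on $v$, so the mixing has to take place before passing to the copula.

**Condition 9** *(i.) The conditional copula density of $Y_t$ is $c_t=f_{(\Sigma_t,P_t)}$, where, for constants $M,\omega>0$,*

$$\det\Sigma_t\ge1/M,\qquad\int(v^{(K+1)/2}+v^{-\omega})\,P_t(dv)\le M.$$

*(ii.) Under $\Pi$, $\Sigma$ and $P$ are independent. The matrix $\Sigma$ has a positive continuous density on the full rank correlation matrices. The law $P$ is a Dirichlet process whose base measure has a density bounded below by a positive multiple of a power of $\min(v,1/v)$.*

If the conditional marginals are given, we run (1) on $X_t=U_t$. Suppose instead that they are unknown, continuous, and dependent neither on time nor on the past. Then we use sequential ranks. Let $\hat F_{tk}$ be the empirical distribution function of $Y_{1k},\dots,Y_{t-1,k}$, with $\hat F_{1k}=0$, and let $m_t=\lfloor t^{1/4}\rfloor$. Set

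$$X_{tk}=\frac{\min(\lfloor m_t\hat F_{tk}(Y_{tk})\rfloor,\,m_t-1)+V_{tk}}{m_t},\tag{3}$$

where the $V_{tk}$ are auxiliary independent uniform variables, which we include in the filtration.

**Theorem 10** *Suppose that Condition 9 holds. Use (1) with $\alpha<1$ and the sequences in Condition 1(ii.), where $B$ is large enough in terms of $K,M,\omega$. If the marginals are given, the following holds almost surely for all large $t$. Whenever $n\le t$ and $h(c_u,c_{u-1})\le\delta$ for $t-n+1<u\le t$,*

$$\Big(\int h^2(f_\theta,c_t)\,\Pi_t(d\theta)\Big)^{1/2}\lesssim\delta^{1/3}\lambda_t^2+n^{-1/2}\lambda_t^{5/2}.$$

*For unknown time invariant marginals and the data (3), the same holds with an additional term $t^{-\kappa}$, for some $\kappa=\kappa(K,M,\omega)>0$.*

Both the scaling matrix and the generator may move here. By Theorem 8, the power $\delta^{1/3}$ is unavoidable even when only one Gaussian correlation does.

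### 2.5 Further Remarks

The rates are proved for $\alpha<1$ only. At $\alpha=1$, prior mass alone does not ensure Hellinger consistency even for the ordinary posterior (Barron et al., 1999). We do not claim that the logarithmic factors under Condition 1(ii.), or the exponent $\kappa$ in Theorem 10, are sharp. The lower bound on $a$ is chosen to keep the proofs short and is not a practical recommendation.

## 3 Proofs

**Notation 11** *Fix $t$ and write $b=b_t$, $\lambda=\lambda_t$, $A=A_t$ and $T=t+2=e^\lambda$. Intervals of time are sets of integers. For $u\le t$ and $S\subseteq[1,t]$, put*

$$d(\theta)=h(f_\theta,p_t),\qquad h_u(\theta)=h(f_{\theta,u},p_u),\qquad H_S=\sum_{u\in S}h_u^2,$$

$$R_S(\theta)=\prod_{u\in S}\frac{f_{\theta,u}(X_u)}{p_u(X_u)},\qquad Z_S=\prod_{u\in S}\Pi_u^-(R_{\{u\}}^\alpha).$$

*The number of maximal intervals of $S$ is $k(S)$. The measure with density $\varphi$ with respect to $\nu$ is $\varphi\nu$.*

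We have $b\ge2$, $T\ge3$, $\sum_u\eta_u\le1$ and $\prod_u(1-u\gamma_u)\ge1/2$. Also $\gamma_u\ge e^{-A}$ for $u\le t$. For $u\ge t/2$ we have $\lambda_u\ge\lambda/2$, hence $\gamma_u\le e^{-A/8}$. Finally, $h^2(f_{\theta,u},f_\theta)\le2\eta_u$. Therefore, if $h(p_u,p_t)\le y$, the triangle inequality gives

$$d^2/3-y^2-2\eta_u\le h_u^2\le3(d^2+y^2+2\eta_u).\tag{4}$$

### 3.1 Proof of Theorem 3

**Proof of Theorem 3.** We work on the event $E_t$ of Lemma 13 below. Let $\epsilon$ be admissible, $\ell=\lceil b\lambda/\epsilon^2\rceil$ and $s=t-\lfloor\ell/2\rfloor$. Since $3\le\ell\le t$, we have $s\ge t/2$ and $t-s\ge\ell/3$.

By Lemma 14 and Markov's inequality, there are $q<s$ and $y$ with $\epsilon\le y\lesssim\sqrt b\,\epsilon$ such that $\Pi_q(d\le y)\ge1/2$. Moreover $A/(t-s)\le3ab\epsilon^2$. Lemma 15 therefore applies with $x=Cb\epsilon$ and gives the first claim. The second follows from the Borel–Cantelli lemma, because $h^2\le2$ and $\epsilon^2\ge1/t$. ■

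#### 3.1.1 Statement and Proof of Lemmata 12 and 13

These two lemmata hold for all $\alpha\in(0,1]$.

**Lemma 12** *For $0\le q<u\le v\le t$ and $I=[u,v]$,*

$$Z_I\Pi_v\ge\tfrac12R_I^\alpha\Pi_{u-1},\qquad Z_I\Pi_v\ge\tfrac12\gamma_uR_I^\alpha\Pi_q.\tag{5}$$

*For $0\le\sigma<v\le t$,*

$$\Pi_v\le\frac{R_{(\sigma,v]}^\alpha\Pi_\sigma}{Z_{(\sigma,v]}}+\sum_{u=\sigma+1}^v\sum_{q<u}\frac{\gamma_uR_{[u,v]}^\alpha\Pi_q}{Z_{[u,v]}}.\tag{6}$$

**Proof.** By (1), $Z_{\{i\}}\Pi_i=R_{\{i\}}^\alpha\Pi_i^-$. For (5), use $\Pi_i^-\ge(1-i\gamma_i)\Pi_{i-1}$ at $i=v,\dots,u+1$. At $i=u$, use either the same bound or $\Pi_u^-\ge\gamma_u\Pi_q$. For (6), iterate $\Pi_i^-\le\Pi_{i-1}+\gamma_i\sum_{q<i}\Pi_q$. ■

The next lemma contains all the probability needed for Theorem 3. Its upper bounds are of the kind used by Zhang (2006), and its lower bounds use a truncation in the spirit of Wong and Shen (1995).

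**Lemma 13** *Under Condition 1, there is an event $E_t$ with $\Pr(E_t^c)=O(t^{-2})$ on which the following hold. For all $0\le q<u\le v\le t$, with $I=[u,v]$, all nonempty $S\subseteq[1,t]$ and all nonempty measurable $D\subseteq\Theta$,*

$$\Pi_q(R_I^\alpha e^{\alpha_*H_I})\le T^5,\tag{7}$$

$$Z_S\exp\Big\{\alpha_*\sum_{i\in S}\Pi_i^-(h_i^2)\Big\}\le T^{5k(S)},\tag{8}$$

$$\Pi_q(R_I^\alpha)\ge\Pi_q(D)^{1+b}\,T^{-5b}\exp\{-9b\sup_DH_I\},\tag{9}$$

$$\Pi(R_S^\alpha)\ge\Pi(D)^{1+b}\,T^{-5bk(S)}\exp\{-9b\sup_DH_S\}.\tag{10}$$

**Proof.** Let $f,p$ be densities and $h=h(f,p)$. If $\alpha\le1/2$, then $f^\alpha p^{1-\alpha}\le2\alpha\sqrt{fp}+(1-2\alpha)p$. Integrating, and exchanging the roles of $f$ and $p$ when $\alpha>1/2$, we obtain

$$\int f^\alpha p^{1-\alpha}d\mu\le1-\alpha_*h^2.\tag{11}$$

Next, for $z\ge0$,

$$\min(z^{-2/b},e)\le1+(2/b)(1-z)+8(1-z)^2.$$

For $z\ge1/2$ this is Taylor's formula, since the second derivative of $z^{-2/b}$ is at most 16 there. For $z<1/2$ the right side exceeds 3. Take $z=\sqrt{f/p}$. Under $p$, the mean of $1-z$ is $h^2/2$ and the mean of $(1-z)^2$ is at most $h^2$. Hence

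$$\int\min(p/f,e^b)^{1/b}p\,d\mu\le e^{9h^2}.\tag{12}$$

Let $Q_S=\prod_{i\in S}\min(R_{\{i\}}^{-1},e^b)^{1/b}$. The measure $\Pi_q$ is $\mathcal F_q$-measurable, while $h_i$ and $\Pi_i^-$ are $\mathcal F_{i-1}$-measurable. By (11), (12), Fubini's theorem and successive conditioning, the left sides of (7) and (8) have mean at most one. So do the left sides of

$$\Pi_q(Q_Ie^{-9H_I})\le T^5,\qquad\Pi(Q_Se^{-9H_S})\le T^{5k(S)}.\tag{13}$$

There are at most $t^3$ triples $(q,u,v)$, and at most $t^{2k}$ sets with $k(S)=k$. By Markov's inequality, (7), (8) and (13) all hold outside an event of probability at most $4T^{-2}$. By Condition 1, outside a further event of probability $O(t^{-2})$, we have $Q_S=R_S^{-1/b}$ for all $S$ and $\theta$. This defines $E_t$.

On $E_t$, let $\pi=\Pi_q(D)>0$. Jensen's inequality and (13) give

$$\Pi_q(R_I^\alpha)\ge\pi\big(\pi^{-1}\Pi_q(Q_I1_D)\big)^{-\alpha b}\ge\pi\big(\pi^{-1}T^5e^{9\sup_DH_I}\big)^{-\alpha b}.$$

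Since $\alpha\le1$, this implies (9). The same argument gives (10). This last step is pathwise, so $D$ may depend on all the data. ■

#### 3.1.2 Statement and Proof of Lemma 14

The chaining of spells in the next proof is the regret argument of Bousquet and Warmuth (2002).

**Lemma 14** *Let $\alpha<1$ and suppose that $E_t$ occurs. Let $\epsilon$ be admissible, $\ell=\lceil b\lambda/\epsilon^2\rceil$ and $s=t-\lfloor\ell/2\rfloor$. Then $\Pi_q(d^2)\lesssim b\epsilon^2$ for some $q<s$, with a constant depending only on $\alpha$ and $a$.*

**Proof.** Let $S$ be the union of the $\epsilon$-spells, intersected with $[1,s]$. Put $n=|S|$ and $k=k(S)$. Since $(t-\ell,t]$ is a spell, each maximal interval of $S$ has at least $\ell/2$ elements. Thus

$$n\ge N_t(\epsilon)/2,\qquad k\le2n\epsilon^2/(b\lambda),\qquad n\epsilon^2\ge1.$$

Apply the second inequality in (5) to each of these intervals. Take $q=0$ for the first interval, and the end of the preceding interval for each of the others. This gives $Z_S\ge(e^{-A}/2)^k\,\Pi(R_S^\alpha)$.

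On $D=\{d\le\epsilon\}$, (4) gives $H_S\le6n\epsilon^2+6$. By (8), (10) and (2),

$$\alpha_*\sum_{u\in S}\Pi_u^-(h_u^2)\le k(5\lambda+A+1+5b\lambda)+2(1+b)n\epsilon^2+54b(n\epsilon^2+1)\lesssim bn\epsilon^2.$$

The lower bound in (4) now yields $\sum_{u\in S}\Pi_u^-(d^2)\lesssim bn\epsilon^2$. Choose the $u\in S$ with the smallest summand, and use $\Pi_{u-1}\le2\Pi_u^-$. ■

#### 3.1.3 Statement and Proof of Lemma 15

**Lemma 15** *Let $\alpha<1$ and suppose that $E_t$ occurs. Let $t/2\le s<t$. Suppose that $h(p_u,p_t)\le y$ for $u\in(s,t]$, and that $\Pi_{q_0}(d\le y)\ge1/2$ for some $q_0\le s$. Then $\Pi_t(d>x)\le T^{-2}$ whenever*

$$\alpha_*x^2\ge432by^2\qquad\text{and}\qquad\alpha_*x^2\ge43A/(t-s).$$

**Proof.** Until the last step, we use only the first condition on $x$. Let $I=[u,v]\subseteq(s,t]$ and $n=|I|$.

*Control over the numerators.* Since $x^2\ge12y^2$, (4) gives $H_I\ge nx^2/4-2$ on $\{d>x\}$. By (7), for every $q<u$,

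$$\Pi_q(R_I^\alpha1_{\{d>x\}})\le T^6e^{-\alpha_*nx^2/4}.\tag{14}$$

*Control over the denominators.* Suppose that $w\ge y$, $q<u$ and $\Pi_q(d\le w)\ge1/2$. By (4), $H_I\le6nw^2+6$ on $\{d\le w\}$. Then (9) gives

$$\tfrac12\Pi_q(R_I^\alpha)\ge T^{-61b}e^{-54bnw^2}.$$

We take total masses in (5) and use this bound in two ways. With $q=q_0$ and $w=y$,

$$Z_I\ge\gamma_uT^{-61b}e^{-\alpha_*nx^2/8}.\tag{15}$$

With $q=u-1$ and $w=2x$,

$$Z_I\ge T^{-61b}e^{-216bnx^2}\qquad\text{if }\Pi_{u-1}(d>2x)\le1/2.\tag{16}$$

*Halving the error.* Suppose that $\sigma\in[s,t]$ and that $\Pi_u(d>2x)\le1/2$ for all $u\in[\sigma,t]$. We claim that

$$\Pi_v(d>x)\le T^{-2}\qquad\text{for }\sigma+16A/(\alpha_*x^2)\le v\le t.\tag{17}$$

Evaluate (6) on $\{d>x\}$. By (14) and (15), the first term is at most

$$T^{64b}e^{A-\alpha_*(v-\sigma)x^2/8}\le T^{64b}e^{-A}\le T^{-4}.$$

By (14), (15) and (16), the term indexed by $(u,q)$, with $n=v-u+1$, is at most

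$$T^{64b}\min\big(e^{-\alpha_*nx^2/8},\ \gamma_ue^{216bnx^2}\big).$$

If $\alpha_*nx^2\ge528b\lambda$, the first entry of the minimum is at most $T^{-66b}$. Otherwise the second entry is at most

$$\exp\{-A/8+114048\,b^2\lambda/\alpha_*\}\le T^{-66b},$$

because $a\ge10^6/\alpha_*$. So every term is at most $T^{-4}$. There are at most $T^2$ terms, which proves (17).

*Iteration.* We may assume $x<\sqrt2$. Let $J\ge0$ be the least integer with $2^{J+1}x\ge\sqrt2$. At radius $2^Jx$, the hypothesis of the halving step holds trivially with $\sigma=s$. Apply that step successively at radii $2^Jx,\dots,2x,x$. Each conclusion supplies the next hypothesis. The total advance of $\sigma$ is at most

$$\sum_{j=0}^J\Big\lceil\frac{16A}{\alpha_*4^jx^2}\Big\rceil\le\frac{32A}{\alpha_*x^2}\sum_{j\ge0}4^{-j}\le\frac{43A}{\alpha_*x^2}\le t-s.$$

Hence (17) holds at radius $x$ and time $v=t$. ■

### 3.2 Proof of Theorem 7

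**Proof of Theorem 7.** By compactness, for every $y>0$,

$$\inf_{p\in\mathcal K}\Pi(\theta:h(f_\theta,p)\le y)>0.\tag{18}$$

By Condition 5, for each fixed $\epsilon$, the time $t$ eventually belongs to an $\epsilon$-spell. Then $N_t(\epsilon)\epsilon^2\ge b\lambda\to\infty$, so $\epsilon$ is eventually admissible. Theorem 3 settles the case $\alpha<1$.

Now let $\alpha=1$. Consider the assertion that $\Pi_t(\theta:h(f_\theta,p_t)>x)\to0$ almost surely. It is trivial for $x\ge\sqrt2$. It therefore suffices to assume it for $2x$ and deduce it for $x<\sqrt2$. Put

$$y=\frac{x}{150\sqrt b},\qquad L=\Big\lceil\frac{600(A+6b\lambda)}{x^2}\Big\rceil.$$

All statements below hold almost surely for large $t$. In particular $E_t$ occurs, and $h(p_u,p_v)\le y$ whenever $u,v\in[\sqrt t,t]$ and $|u-v|\le L$.

*Control over the denominators.* Let $I=[u,v]\subseteq[\sqrt t,t]$ have at most $L$ elements. Use (5) and (9) with $q=0$, taking for $D$ the ball of radius $y$ around $p_v$. On this ball $H_I\le4|I|y^2$. By (18),

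$$Z_I\ge\gamma_uT^{-6b}e^{-|I|x^2/600}.$$

Now let $u\le t$ be arbitrary and $n=t-u+1$. Cut $[u,t]\cap[\sqrt t,t]$ into a first piece of length at most $L$ and at most $n/L$ further pieces of length $L$. The factors $e^{-A}T^{-6b}$ from the further pieces have product at least $e^{-nx^2/600}$. If $u<\sqrt t$, use $Z_{\{i\}}\ge e^{-b}$ for $i<\sqrt t$; the additional loss in the exponent is at most $b\sqrt t+A=o(n)$. In all cases,

$$\gamma_u/Z_{[u,t]}\le T^{6b}e^{nx^2/200}.\tag{19}$$

We claim that, for all $u\le t$, also

$$\gamma_u/Z_{[u,t]}\le T^{-20}e^{nx^2/100}.\tag{20}$$

This follows from (19) if $nx^2\ge3200b\lambda$. Otherwise $n<L$ and $u\ge t/2$. By the assertion for $2x$, the measure $\Pi_{u-1}$ gives mass at least $1/2$ to a set on which $H_{[u,t]}\le9nx^2$. By (5) and (9),

$$Z_{[u,t]}\ge T^{-6b}e^{-81bnx^2}\ge T^{-6b}e^{-259200\,b^2\lambda}.$$

Since $b_u=b$ is constant, $\gamma_u\le e^{-A/2}$, and (20) follows from $a\ge10^6$.

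*A partition.* Cover $\mathcal K$ by finitely many balls of radius $x/10$. Split the parameters within $3x/10$ of their centres into finitely many near cells, each within $3x/10$ of one centre. Every other parameter is at distance more than $x/5$ from $\mathcal K$. Split these into far cells of diameter at most $x/10$, using Condition 6. Let $W_q$ be the sum of $\Pi_q(D)^{1/2}$ over the far cells $D$, so that $W_0<\infty$.

We use the martingale argument of Walker (2004). Suppose that a cell $D$ lies in the ball of radius $\rho$ around a density $g$. For $q<u$, put $\Lambda_v=\Pi_q(R_{[u,v]}1_D)$, with $\Lambda_{u-1}=\Pi_q(D)$. Then $\Lambda_v=\Lambda_{v-1}\bar f(X_v)/p_v(X_v)$, where $\bar f$ is an $\mathcal F_{v-1}$-measurable mixture of densities in $D$. Hellinger balls are convex, so

$$\mathbb E(\Lambda_v^{1/2}\mid\mathcal F_{v-1})\le\Lambda_{v-1}^{1/2}\exp\{-(h(p_v,g)-\rho)_+^2/2\}.\tag{21}$$

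*Control over the far cells.* For these cells, $h(p_v,g)-\rho\ge x/10$ at all times. By (6), (21) and induction, every $W_q$ is almost surely finite. Markov's inequality conditional on $\mathcal F_q$ and the Borel–Cantelli lemma give, for all $q<u\le t$,

$$\sum_{D\text{ far}}\Pi_q(R_{[u,t]}1_D)^{1/2}\le T^5W_qe^{-nx^2/200}.$$

Apply (6) with $\sigma=0$. Its first term is $\gamma_1^{-1}$ times the term with $u=1$. Taking square roots and using (20), we obtain $W_t\lesssim T^{-3}\max_{q<t}W_q$. Thus $(W_t)$ is bounded, and then tends to zero. The total posterior mass of the far cells is at most $W_t^2$.

*Control over the near cells.* If a near cell $D$ meets $\{d>x\}$, then $h(p_v,g)-\rho\ge4x/10-y\ge x/10$ for $v>t-L$. Apply Markov's inequality and the Borel–Cantelli lemma to the supermartingales given by (21), for each of the finitely many near cells. For those that meet $\{d>x\}$, this yields

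$$\Pi_q(R_{[u,t]}1_D)\le T^{10}e^{-nx^2/100}\qquad(q<u,\ n\le L).$$

Now apply (6) with $\sigma=t-L$. By (20), the double sum is at most $T^{-8}$. By (19), the first term is at most $T^{10+6b}e^{A-Lx^2/200}$, which tends to zero. Hence $\Pi_t(d>x)\to0$. ■

### 3.3 Proof of Theorem 10

**Proof of Theorem 10.** Suppose first that the marginals are given, so that $p_t=c_t$. Lemma 16(i.) below, with $\tau=T^{-3}$, verifies Condition 1(ii.) for large $B$. Put

$$\epsilon=C'(\delta^{1/3}\lambda+\lambda^{3/2}n^{-1/2}),$$

where $C'$ is a large constant. We may assume $\epsilon\le1$. The path stays within $\epsilon$ of $p_t$ over the last $m=\min(n,\lfloor\epsilon/\delta\rfloor+1)$ times, and $m\epsilon^2\ge C'^2\lambda^3$. Since $b\lambda=B\lambda^2$ and $\epsilon\ge t^{-1/2}$, Lemma 16(iii.) shows that $\epsilon$ is admissible. Theorem 3 gives the result.

For the data (3), $p_t$ is constant on the cubes of a grid of side $1/m_t$. Hence $p_t\le t^{K/4}$, and Condition 1(ii.) holds for large $B$. Let $\bar c_t$ be obtained by averaging $c_t$ over these cubes. Let $\Delta_t$ be the largest uniform error of the $\hat F_{tk}$.

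The points $X_t$ and $U_t$ lie in the same cube unless a coordinate of $U_t$ is within $\Delta_t$ of an interior grid point. Therefore $\|p_t-\bar c_t\|_1\le4Km_t\Delta_t$. Each coordinate of $(Y_t)$ is an iid sequence. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\Delta_t\le t^{-1/3}$ for all large $t$, almost surely. By Lemma 16(ii.),

$$\|\bar c_t-c_t\|_1\le8K\tau+\tau^{-C}/m_t.$$

Taking $\tau=m_t^{-1/(C+1)}$ gives $h(p_t,c_t)\lesssim t^{-2\kappa}$ for some $\kappa>0$. Now repeat the first part of the proof, replacing $n$ by $\lceil n/2\rceil$ and $\epsilon/\delta$ by $\epsilon/(2\delta)$, and adding $C't^{-2\kappa}$ to $\epsilon$. The additional error is of order $\lambda t^{-2\kappa}\lesssim t^{-\kappa}$. ■

**Lemma 16** *Let $\theta_0=(\Sigma_0,P_0)$ satisfy the bounds in Condition 9(i.), and put $c=f_{\theta_0}$. There is $C=C(K,M,\omega)$ such that the following hold for $\tau\in(0,1/4)$.*

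*(i.) If $U$ has density $c$, then $\Pr(c(U)>\tau^{-C})\le2K\tau$.*

*(ii.) There is a function $\varphi$ on $[0,1]^K$ with $\|c-\varphi\|_1\le4K\tau$ and $\|\varphi\|_\infty+\mathrm{Lip}(\varphi)\le\tau^{-C}$. The Lipschitz constant refers to the maximum norm.*

*(iii.) Under Condition 9(ii.), $-\ln\Pi(\theta:h(f_\theta,c)\le\epsilon)\lesssim\ln^3(2/\epsilon)$ for $\epsilon\le1$, uniformly in $\theta_0$.*

**Proof.** The value of $C$ may change from line to line. By the bounds on $\Sigma_0$ and on the positive moment of $P_0$, the density $g=g_{\theta_0}$ and its marginal density $g_1$ are uniformly bounded and Lipschitz. The density $g_1$ is even, decreases on $[0,\infty)$, and has a uniformly bounded absolute moment of order $2\omega$. Let $Q$ be its quantile function. For $u\in[\tau,1-\tau]$,

$$g_1(Q(u))\ge\frac{\tau/2}{Q(1-\tau/2)}\gtrsim\tau^{1+1/(2\omega)}.$$

It follows that

$$c(u)=\frac{g(Q(u_1),\dots,Q(u_K))}{\prod_kg_1(Q(u_k))}$$

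and its Lipschitz constant are at most $\tau^{-C}$ on $[\tau,1-\tau]^K$. The complement of this cube has probability at most $2K\tau$, which proves (i.). For (ii.), multiply $c$ by a cutoff with values in $[0,1]$ and Lipschitz constant $1/\tau$, which vanishes outside this cube and equals one on $[2\tau,1-2\tau]^K$.

For (iii.), let $g'=g_\theta$. Let $F,F'$ be the vectors of marginal distribution functions of $g,g'$, and let $g_\otimes,g'_\otimes$ be the products of their marginal densities. By a change of variables,

$$\|f_\theta-\varphi\|_1=\|g'-\varphi(F')g'_\otimes\|_1,\qquad\|c-\varphi\|_1=\|g-\varphi(F)g_\otimes\|_1.$$

Also $\|F-F'\|_\infty\le\|g-g'\|_1$ and $\|g_\otimes-g'_\otimes\|_1\le K\|g-g'\|_1$. Hence

$$h^2(f_\theta,c)\le\|f_\theta-c\|_1\le8K\tau+(1+K\tau^{-C})\|g-g'\|_1.$$

Taking $\tau=\epsilon^2/(16K)$, it suffices to prove, for small $\zeta$, that

$$-\ln\Pi(\|g_\theta-g\|_1\le C\zeta)\lesssim\ln^3(1/\zeta).\tag{22}$$

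We match moments, as in Ghosal and van der Vaart (2001). Up to mass $\zeta$, the law $P_0$ is carried by $O(\ln(1/\zeta))$ dyadic intervals $[2^j,2^{j+1})$ inside $[\zeta^C,\zeta^{-C}]$. Move the remaining mass to $v=1$.

The map $v\mapsto\phi_{\Sigma_0/v}$ extends holomorphically to $\operatorname{Re}v>0$, with $L_1$ norm $(|v|/\operatorname{Re}v)^{K/2}$. This norm is at most $5^{K/2}$ on the disc of centre $3\cdot2^{j-1}$ and radius $2^j$. By Cauchy's estimate, the Taylor polynomial of degree $k$ has $L_1$ error at most $5^{K/2}2^{-k}$ on the closure of the $j$th interval.

Take $k=\lceil\log_2(1/\zeta)\rceil$. By Carathéodory's theorem, we can replace the restriction of $P_0$ to each interval by a measure with at most $k+2$ atoms and the same moments of orders $0,\dots,k$. This gives a law with $m\lesssim\ln^2(1/\zeta)$ atoms $v_1,\dots,v_m$, and changes $g$ by $O(\zeta)$ in $L_1$.

Write its weights in stick breaking form, with last fraction one. In the construction of Sethuraman (1994), require the following: each of the first $m$ fractions is within $\zeta/m$ of its target, and the $i$th atom lies in $[v_i,(1+\zeta)v_i]$ for $i\le m$. Require also that $\Sigma$ is within $\zeta$ of $\Sigma_0$. These $2m+1$ events are independent, and each has probability at least a fixed power of $\zeta$.

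On their intersection, the weights differ from their targets by at most $2\zeta$ in total. By scale invariance, each normal component differs from its target by $O(\zeta)$ in $L_1$. This proves (22). ■

### 3.4 Proof of Remaining Results

**Proof of Corollary 4.** In each part, let $\epsilon$ be a large multiple of the stated bound. We may assume $\epsilon\le1/2$. By Theorem 3, it suffices to check that $\epsilon$ is admissible.

In (i.), the last $m=\min(n,\lfloor\epsilon/\delta\rfloor+1)$ densities are within $\epsilon$ of $p_t$. The choice of $\epsilon$ gives $m\epsilon^2\ge\max(b\lambda,C_0\epsilon^{-r})$, as required.

In (ii.), consider the disjoint intervals $[\xi_t-j-\epsilon,\xi_t-j]$ for integers $j\ge0$. At least $t\delta/4$ of them lie in $[\xi_1,\xi_t]$. Each of these contains at least $\lfloor\epsilon/\delta\rfloor\ge\lceil b\lambda/\epsilon^2\rceil$ consecutive values $\xi_u$. Thus $t$ belongs to a spell and $N_t(\epsilon)\ge t\epsilon/8$, which gives (2). ■

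**Proof of Theorem 8.** Put $z_i=c_22^{-\kappa i}$ and $n_i=\lceil c_1i/z_i^2\rceil$, with $c_1,c_2\in(0,1)$ to be chosen. For large $i$, place $\lfloor2^i/(2n_i)\rfloor$ disjoint blocks of length $2n_i$ in $[2^i,2^{i+1})$. Toss an independent fair coin for each block. On heads, let $\rho_t$ rise linearly from zero to $z_i$ in $n_i$ steps and then return to zero. On tails, and outside the blocks, let $\rho_t=0$.

Up to the midpoint of a block, the Kullback–Leibler divergence between the two alternatives is $\mathrm{KL}\lesssim n_iz_i^2\le c_1i+1$. Choose $c_1$ so small that $e^{-\mathrm{KL}}\gtrsim2^{-(1/2-\kappa)i}$. The increments of $\rho_t$ are at most $c_2^32^{-3\kappa i}/(c_1i)$, so a small $c_2$ ensures the required drift bound.

Any test between two laws has average error probability at least $e^{-\mathrm{KL}}/4$ (Tsybakov, 2009, Lemma 2.6). Condition on the earlier coins and on the observations before the block. With probability at least $e^{-\mathrm{KL}}/4$, the estimator at the midpoint then errs by at least a fixed multiple of $z_i$.

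The number of blocks at level $i$ is of order $2^{(1-2\kappa)i}/i$, so these conditional probabilities have infinite sum. By the conditional Borel–Cantelli lemma, such errors occur infinitely often, almost surely. By Fubini's theorem, the same is true for some fixed sequence of coins. ■
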